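# Adaptive Bayesian Inference with Treaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Acar, Ihler, Mettu and Sümer showed that marginal queries on a factor forest can be answered in expected logarithmic time while its factors and edges change. We give a short, self-contained proof of their theorem. Suppose the model remains a forest on $n$ vertices, with degrees at most $k$, domains of size at most $d$, and factors given as tables. We obtain expected time $O(d^{k+2}n)$ for preprocessing, $O(d^{k+2}\log n)$ for a marginal query or a change of factor, and $O(kd^{k+2}\log n)$ for an edge insertion or deletion. The bounds hold per operation, without amortization, for any sequence of operations that is independent of the algorithm's random choices. The proof keeps a cluster tree in heap order by a single rotation that is always legal, and it invokes no result on dynamic trees.

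## 1 Introduction

On a tree-structured graphical model, the sum-product algorithm [12] finds all marginals in linear time. Its messages are expensive to keep current when the model is edited. In a Markov chain, for instance, altering one factor can alter every message directed away from it. *Adaptive inference* asks for a representation in which both edits and queries are cheap.

Acar, Ihler, Mettu and Sümer [1] gave such a representation for factor forests. After expected $O(d^{k+2}n)$ preprocessing time, it supports marginal queries, changes of factors, and edge insertions and deletions in expected $O(kd^{k+2}\log n)$ time each. They cluster the forest by rounds of randomized tree contraction [13] and repair the record of those rounds by change propagation. Both the depth of the clustering and the cost of the repair are taken from an earlier analysis [2].

In this paper we prove the same guarantees from first principles, in three steps.

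1. We reduce the model to trees whose vertices have degree one or three (Sec. 2).
2. We remove the leaves of such a tree one at a time, in random order. At any moment, at most four leaves can affect a given edge, so the resulting cluster tree has logarithmic height (Sec. 3).
3. We observe that two leaves can be removed in either order. Exchanging the order is a rotation, so the cluster tree can be split and joined exactly like a treap (Sec. 4).

Heap order is the only balance condition. There are no rounds, weights or potential functions, and the rotation needs no case analysis.

Our cluster tree is not the rake-and-compress tree of [1]. It also has linear size and expected logarithmic height, but each internal node has three children. We recover all the running times in Theorems 1–3 of [1], and save a factor of $k$ for queries and changes of factors.

**Related Work.** Delcher, Grove, Kasif and Pearl [8] obtained logarithmic-time queries and evidence updates on a fixed tree. Our pruning step is their rake operation. Sümer et al. [17] extended adaptive inference to general graphs and to MAP configurations.

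Structural updates call for dynamic trees. Besides change propagation, bounds without amortization come from link-cut trees over biased search trees [16] (see [9] for a recent randomized version), from topology trees [10], and from top trees [3], which reduce to topology trees. Splay top trees [11] and Berendsohn's dynamic forests [4], the latter based on [5], are simpler and work directly by rotations. Their bounds are amortized, however, and their rotations are permitted only in certain configurations.

The static hierarchy we use is known. It is essentially the ternary search tree that Brown and Truszkowski [7] build for a phylogeny by inserting taxa in random order, and they prove that its height is logarithmic. Blelloch, Fineman, Gu and Sun [6] likewise contract a tree by raking leaves according to random priorities. Our proof of the height bound is an instance of backwards analysis [14]. Splitting and joining by rotations comes from the treaps of Seidel and Aragon [15], exposing two ends comes from top trees [3], and reduction to degree three is standard [10].

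What we add is the observation that this hierarchy has an unrestricted rotation, which makes it fully dynamic. We also give a degree reduction that preserves the exponent $k+2$.

## 2 Background

**Factor Graphs.** A factor graph [12] is a bipartite graph on variables and factors, in which each factor $f$ is a real function of its neighbors $\mathcal N(f)$. We consider a forest $F$ with $n\ge2$ vertices and degrees at most $k\geq 1$. Every variable has at most $d$ values, and every factor is given as a table. If the variable $x$ lies in a tree $T$ of $F$ with variable set $X_T$, its marginal is

$$g^x(x)=\sum_{X_T\setminus\{x\}}\ \prod_{f\in T}f(\mathcal N(f)).$$

The other trees would contribute only a constant multiplier.

A *query* asks for $g^x$. An *update* either replaces the table of a factor, or inserts or deletes an edge $(x,f)$ and supplies the new table of $f$. Updates must leave a forest with degrees at most $k$. The sequence of requests is arbitrary but independent of our random choices. Arithmetic and random draws take unit time. Throughout, we write

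$$D=d^{\lceil k/3\rceil},\qquad\text{so that}\qquad D^3\le d^{k+2}.$$

**Reduction to Degree Three.** A *cubic tree* is a tree with at least one edge whose vertices have degree one or three. Each edge will have at most $D$ *states*. Each vertex $p$ of degree three will have a table $\phi_p$, indexed by the states of its three edges. A *configuration* picks a state for every edge, and its *weight* is the product of the table entries it selects.

We replace each vertex $v$ of $F$ by a *gadget*. The gadget has a *center*, from which three paths lead to leaves $h_1(v),h_2(v),h_3(v)$. Divide the neighbors of $v$ into three possibly empty blocks of size at most $\lceil k/3\rceil$. For each neighbor $u$ in block $i$, place one vertex on path $i$ and attach to it a leaf, the *port* for $u$.

To *attach* an edge $(x,f)$ of $F$, we merge the two corresponding ports into one vertex, the *connector*, and hang a new leaf $\ell_{xf}$ from it. We attach every edge of $F$.

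Each edge *carries* a set of variables, and its states are the assignments to that set:

- Every edge in the gadget of a variable $x$ carries $x$ alone.
- An edge in the gadget of a factor carries the variables whose ports it separates from the center.
- The edge at $\ell_{xf}$ carries nothing, so it has one state.

The three edges at the center of a factor $f$ partition $\mathcal N(f)$, and the table there is $f$ itself. Every other table is an *agreement table*: it equals 1 if the three states agree on all shared variables, and 0 otherwise.

**Lemma 1.** *This construction turns a tree $T$ of $F$ into a cubic tree with $O(|T|)$ vertices in $O(D^3|T|)$ time. For a variable $x$ of $T$, the configurations in which the edge at $h_1(x)$ has state $\sigma$ have total weight $g^x(\sigma)$.*

*Proof.* The gadget of $v$ has $4+2\deg v$ vertices. No edge carries more than $\lceil k/3\rceil$ variables, so every table has at most $D^3$ entries. With states coded as integers, each entry is written in constant time.

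The edges carrying $x$ form a subtree, namely the gadget of $x$ together with a path to the center of each adjacent factor. Wherever two of these edges meet, there is an agreement table. Hence a configuration has weight zero unless it gives each variable a single value on all edges carrying it. The configurations that do so correspond bijectively to the assignments of $X_T$, and have weight $\prod_{f\in T}f$. $\square$

**Other Inferences.** We use only addition and multiplication, so everything below works over any commutative semiring. Summing a marginal gives the partition function of its tree, and hence likelihoods of evidence. For nonnegative factors, replacing sum by max gives max-marginals and the value of a MAP configuration.

## 3 Constructing the Cluster Tree

A *cluster* is a cubic tree with two distinguished leaves $s,t$, its *ends*. Its other leaves are *side leaves*. A cluster with no side leaf is a single edge.

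Given a side leaf $a$, let $p$ be the vertex where the three paths between $s$, $t$ and $a$ meet. Cutting the tree at $p$ yields three *parts*, each with its own copy of $p$ as a leaf. We regard them as clusters with ends

$$\{s,p\},\qquad\{p,t\},\qquad\{p,a\}.$$

Each side leaf other than $a$ is a side leaf of exactly one part. Conversely, gluing three such clusters at $p$ gives a cluster with ends $s,t$ in which $a$ is a side leaf.

A *cluster tree* for a single edge is one node. A cluster tree for any other cluster has a root marked with a side leaf $a$, its *key*, and three subtrees that are cluster trees for the parts determined by $a$. Thus each side leaf is the key of exactly one node, and we identify the leaf with that node.

Give the side leaves independent uniform *priorities* in $[0,1]$. The *treap* of the cluster is the cluster tree in which every key has higher priority than all keys below it. It is unique: the root must be the side leaf of highest priority, and the same holds recursively in each part.

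**Clustering Algorithm.** A *skeleton* of a cluster $C$ is a cubic tree with the same ends as $C$, in which each edge $uv$ holds a cluster tree for a cluster with ends $u,v$. Substituting these clusters for the edges must give $C$. We start with $C$ as its own skeleton.

To *prune* a side leaf $a$ of a skeleton, let $p$ be its neighbor and let $u,v$ be the other neighbors of $p$. Delete $a$ and $p$, and insert the edge $uv$. This edge holds a new node with key $a$, whose subtrees are the cluster trees held by $up$, $pv$ and $pa$. The result is again a skeleton of $C$.

We prune all side leaves in increasing order of priority. One edge remains, and it holds a cluster tree for $C$. This is the treap, because each node was created after the nodes below it.

**Labeling Algorithm.** A node whose cluster has ends $s,t$ stores a *cluster function* $c_{st}(\sigma,\tau)$. This is the total weight of the configurations of that cluster in which the edges at $s$ and $t$ have states $\sigma$ and $\tau$. For a single edge it is the identity matrix.

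The three parts of a cluster share no edge, and $\phi_p$ is the only table that lies in none of them. Therefore

$$c_{st}(\sigma,\tau)=\sum_{\alpha,\beta,\gamma,\delta}c_{sp}(\sigma,\alpha)\,c_{pt}(\beta,\tau)\,c_{pa}(\gamma,\delta)\,\phi_p(\alpha,\beta,\gamma).\tag{1}$$

Summing out $\delta,\gamma,\alpha,\beta$ in that order involves at most three indices at a time. We evaluate (1) whenever a node is created, so one pruning step takes $O(D^3)$ time.

**Theorem 1 (Hierarchical Clustering).** *The treap of a cluster with $m$ side leaves has $3m+1$ nodes and expected height at most $1+5\log_2(m+1)$. It can be built and labeled in expected $O(D^3(m+1))$ time. Hence $F$ can be preprocessed in expected $O(d^{k+2}n)$ time into cluster trees with $O(n)$ nodes in total, each of expected height $O(\log n)$.*

*Proof.* There are $m$ pruning steps, each creating a node with three children. Bucket sort orders the priorities in expected $O(m)$ time. This gives the size and the running time.

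For the height, fix an edge $e$ of the cluster. At any moment, $e$ lies in the cluster held by one skeleton edge $uv$. The depth of $e$ increases, by one, exactly when the pruned leaf is adjacent to $u$ or $v$. No skeleton vertex is adjacent to more than two side leaves, so at most four leaves have this effect.

When $i$ side leaves remain, the next one pruned is uniform among them, conditionally on all earlier steps. That step therefore multiplies $2^{\operatorname{depth}(e)}$ by at most $1+4/i$ in conditional expectation. It follows that

$$\mathbb E\,2^{\operatorname{depth}(e)}\le\prod_{i=1}^m\Bigl(1+\frac4i\Bigr)=\binom{m+4}{4}\le(m+1)^4.$$

Summing over the $2m+1$ edges shows that the height $H$ satisfies $\mathbb E\,2^H\le2(m+1)^5$. Jensen's inequality now gives the bound on $\mathbb E H$.

For the last statement, apply Lemma 1 to each tree of $F$ and fix any two leaves of the resulting cubic tree as its ends. $\square$

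## 4 Queries and Dynamic Changes

We keep each cubic tree as a cluster, together with its treap. All operations are built from one local move.

**Rotations.** Suppose that, in a cluster tree, the key $b$ is a child of the key $a$, and that the cluster at $a$ has ends $s,t$. Five subtrees hang below these two nodes. They sit on the five edges of a skeleton with ends $s,t$ and side leaves $a,b$ (Fig. 1). The two nodes are what we get from this skeleton by pruning $b$ and then $a$.

To *rotate $b$ above $a$*, we prune $a$ and then $b$ instead.

```
    s       t          s       a
     \     /            \     /
      o---o              o---o
     /     \            /     \
    a       b          t       b
```

*Figure 1: The skeleton in a rotation, up to exchanging $s$ and $t$. The same rule applies to both shapes.*

The result is a cluster tree for the same cluster, with $b$ on top and $a$ as its child. The five subtrees are intact. Every node other than $a$ and $b$ keeps its cluster, its cluster function and the set of keys below it. A rotation consists of two pruning steps, so it takes $O(D^3)$ time.

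**Splitting and Joining.** We now proceed as in an ordinary treap.

- **Split** takes a treap and a side leaf $a$. It rotates $a$ above its parent until $a$ is the root. It then removes the root and returns the three subtrees.
- **Join** takes treaps for three clusters with ends $\{s,p\}$, $\{p,t\}$, $\{p,a\}$, and a table $\phi_p$. It places them below a new root with key $a$ and draws a fresh priority for $a$. While some child of $a$ has higher priority than $a$, it rotates the child of highest priority above $a$.

**Lemma 2.** *Split returns the treaps of the three parts, and Join returns the treap of the glued cluster. Each takes $O(D^3(1+H))$ time, where $H$ is the height of the treap of the whole cluster, that is, the input of Split or the output of Join.*

*Proof.* During Split, no key other than $a$ gains a descendant. Once $a$ is the root, its three subtrees are therefore heap-ordered. The number of rotations is the initial depth of $a$.

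During Join, every key other than $a$ has higher priority than all keys below it. This holds initially. It is preserved because, by this same invariant, the child rotated above $a$ has the highest priority in the whole subtree of $a$. When the loop stops, $a$ also has higher priority than its children, so the tree is the treap. The number of rotations is the final depth of $a$. $\square$

Three further operations each take a constant number of Splits and Joins.

- **Expose** makes one or two given leaves of a cubic tree into ends. To replace the end $t$ by a side leaf $a$, Split at $a$, then Join the same parts with the roles of $t$ and $a$ exchanged. Do this at most twice, never replacing one of the given leaves.
- **Cut**$(a,b,c)$, for three leaves of one tree, cuts at the vertex where the paths between them meet. Expose $a$ and $b$, then Split at $c$.
- **Glue**$(p_1,p_2,p_3)$, for leaves of three different trees, merges them into one vertex with a given table. Expose each $p_i$, then Join.

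We settle any remaining choice, such as which end to replace, by a fixed order on the leaves. The clusters held at each step, including their ends, then depend only on the input and the requests, and not on the priorities. Their side leaves have independently drawn priorities, and by Lemma 2 we always hold their treaps. Theorem 1 therefore applies at every step. All our clusters have $O(n)$ leaves, so

$$\text{Expose, Cut and Glue each take expected }O(D^3\log n)\text{ time.}\tag{2}$$

**Queries.** To query $x$, we Expose $s=h_1(x)$. Let $t$ be the other end of its cluster.

**Theorem 2 (Query).** *In a factor forest with $n$ vertices, degrees at most $k$ and domain sizes at most $d$, the marginal of any variable $x$ is obtained from the root of its treap as*

$$g^x(\sigma)=\sum_\tau c_{st}(\sigma,\tau),$$

*in expected $O(d^{k+2}\log n)$ time.*

*Proof.* The sum is the total weight of the configurations in which the edge at $h_1(x)$ has state $\sigma$. By Lemma 1 this is $g^x(\sigma)$. The time is given by (2), plus $O(D^2)$ for the sum. $\square$

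**Dynamic Updates.** To change the table of a factor $f$, we call Cut$(h_1(f),h_2(f),h_3(f))$, which cuts at the center of $f$. We then Glue the three copies of the center with the new table.

An edge $(x,f)$ is *detached* by Cut$(h_1(x),h_1(f),\ell_{xf})$. This cuts at the connector and turns both ports back into leaves. We discard the third part, which is the single edge at $\ell_{xf}$. The edge $(x,f)$ is *attached* by one Glue, applied to its two ports and one end of a new single edge, with an agreement table.

To insert or delete the edge $(x,f)$, we rebuild the gadgets of its endpoints:

1. Detach every edge of the old forest that is incident to $x$ or $f$.
2. Discard the two gadgets, which are now isolated. Build the gadgets of $x$ and $f$ for the new forest, and their treaps, from scratch.
3. Attach every edge of the new forest that is incident to $x$ or $f$.

**Theorem 3 (Dynamic Updates).** *For a factor forest with $n$ vertices, degrees at most $k$ and domain sizes at most $d$, the cluster trees can be updated in expected $O(d^{k+2}\log n)$ time after a change to a factor. They can be updated in expected $O(kd^{k+2}\log n)$ time after an edge insertion or deletion that leaves a forest with degrees at most $k$.*

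*Proof.* A change of factor is one Cut and one Glue, so (2) gives the first bound.

An edge update changes the neighbors or table of no vertex other than $x$ and $f$, so all other gadgets remain valid. Each attachment in step 3 connects different trees, since the new graph is a forest. The procedure thus ends with the cubic trees of Lemma 1 for the new forest, together with their treaps.

Steps 1 and 3 make at most $4k$ calls to Cut and Glue. Step 2 builds two gadgets of size $O(k)$, which takes expected $O(kD^3)$ time by Theorem 1. By (2), the total is $O(kD^3\log n)\le O(kd^{k+2}\log n)$. $\square$

## 5 Implementation

We record two routine details. We report no experiments.

**Pointers.** A node stores its parent, children, key, cluster function and two ends. An end is recorded as a half-edge, which in turn points to its vertex. Cutting or gluing at a vertex then changes only three such pointers, and the skeleton of a rotation is read from the ends of its five subtrees in constant time. Each edge and each side leaf points to its node. Roots are found by following parent pointers, within the time bound (2).

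**Priorities.** Real numbers are not needed. Draw priorities uniformly from $\{1,\dots,n^3\}$ and break ties by the fixed order on leaves. In a cluster with $m=O(n)$ side leaves, a tie occurs with probability $O(1/n)$. Without ties the order is uniform, and with ties the height is still at most $m$. The expected height therefore grows by only $O(1)$. One radix sort orders all initial priorities in $O(n)$ time, and those of a rebuilt gadget can be sorted in $O(k\log n)$ time.

## 6 Conclusion

We have reproved the logarithmic bounds of Acar, Ihler, Mettu and Sümer for adaptive inference on factor forests. After the reduction to cubic trees, the proof rests on two facts about pruning. At most four leaves can affect a given skeleton edge, which keeps the cluster tree shallow. Two leaves can be pruned in either order, which lets the cluster tree be maintained as a treap. Probability models enter the data structure only through the recurrence (1), so the same argument applies to any summary of a cluster that can be computed from the summaries of its three parts.
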